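# Nonlinear System Identification From $k$-wise Independent Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recovery of a Hölder nonlinearity, of exponent $\alpha\le1$, in a composite dynamic system whose input is stationary but only $k$-wise independent. Past inputs reach the output through a summable series of measurable nuisance nonlinearities with bounded $k$th moments. The input density is bounded below, and the joint law of the input is unknown. For every $k\ge2$, every sample size $n$ and all small $\delta$, we find up to constant factors the minimax probability of an error of size $\delta$. At a point it is $(1+n\delta^{2+1/\alpha})^{-q}$, where $q=\lfloor k/4\rfloor$. Four-wise independence therefore gives the same mean square rate as an iid input. Three-wise independence can make consistent identification impossible, even for two-tap cascade systems with step characteristics and a known input law. For $k\ge4$ the minimax uniform rate is $n^{-\alpha/(2\alpha+1+1/q)}$, which improves only at multiples of four. One Haar estimate, which does not use $k$, attains all these bounds. If the nuisance terms may involve $d$ past inputs jointly, four is replaced by $2d+2$.**

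***Index Terms*—Composite nonlinear systems, Haar multiresolution, limited independence, minimax lower bounds, nonparametric regression, pseudorandom inputs.**

## I. Introduction

Nonparametric identification of a block-oriented system usually begins by exciting it with independent and identically distributed (iid) inputs. The influence of past inputs then averages out, and the nonlinearity of interest becomes a regression function; see [5] for an account of this approach. Pawlak and Hasiewicz [14] introduced a class of systems in which the output is a function $\mu$ of the present input, plus a nonlinear moving average of past inputs, plus measurement noise. It contains the cascade and parallel connections and systems with nuisance nonlinearities. They proved that a Haar estimate has mean squared error $O(n^{-2\alpha/(2\alpha+1)})$ at a point where $\mu$ and the input density satisfy a Lipschitz condition of order $\alpha$. This is the optimal rate of nonparametric regression [17].

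Since the rate cannot be improved, we ask how far the assumption on the input can be weakened. The past inputs enter the class of [14] one at a time, so its regression identity needs only pairwise independence. Moreover, test signals are often pseudorandom, and such signals imitate independence only up to some order. Their higher order correlations are known to matter in parametric Volterra identification [1], [10]. The theory of additive regression [4], [7], [19] allows dependence among the covariates of one observation, which is a different matter. We know of no minimax theory for nonparametric identification from $k$-wise independent inputs.

In this paper we give such a theory for the class of [14], with the worst case taken over both the system and the input law. We determine, up to constants, the smallest achievable probability of an error of given size, at a point and in the uniform norm. It depends on $k$ through $q=\lfloor k/4\rfloor$. For a Lipschitz characteristic ($\alpha=1$), under the assumptions of Section III, the minimax errors have the following orders.

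| Order of independence | Root mean squared error at a point | Mean uniform error |
|---|---|---|
| $k=2,3$ | $1$ | $1$ |
| $k=4,\dots,7$ | $n^{-1/3}$ | $n^{-1/4}$ |
| $k=8,\dots,11$ | $n^{-1/3}$ | $n^{-2/7}$ |
| $k=4q,\dots,4q+3$, $q\ge1$ | $n^{-1/3}$ | $n^{-q/(3q+1)}$ |

Thus the rate of [14] survives under four-wise independence, and no algorithm can extend it to three-wise independence.

The upper bounds use the standard moment method for limited independence [16]. Our main contribution is the lower bounds, which hold for all algorithms. Stationary $k$-wise independent sequences that violate the central limit theorem were built in [3] and [8], and exact orders of independence are known for some hashing algorithms [13]. Closest to our problem are [2] and [15], which show that $n$ fair $k$-wise independent bits can all equal one with probability of order $n^{-\lfloor k/2\rfloor}$, and no more. We also use the argument of O'Donnell and Zhao [12] for completing a given law to a $k$-wise independent one.

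Two further steps are needed to reach the exponent $\lfloor k/4\rfloor$. One is a cancellation that accounts for the overlap of neighboring input windows (Lemma 3). The other is an input under which the system noise exactly masks a change in the characteristic (proof of Theorem 2).

## II. Limited Independence and Sign Sequences

A sequence is *$k$-wise independent* if any $k$ of its terms are independent. Throughout the paper we fix integers $d\ge1$ and $k\ge d+1$, and put

$$q=\left\lfloor \frac{k}{2d+2}\right\rfloor .\tag{2.1}$$

The class of [14] corresponds to $d=1$. We write $\langle x\rangle$ for the fractional part of $x$.

For a sequence of signs $S_t\in\{-1,1\}$ and a finite set $T$ of integers, let $\chi_T(S)=\prod_{t\in T}S_t$. Finitely many random signs are independent and fair if and only if all their nonempty products have mean zero. Let

$$T^+=\{t-j:\ t\in T,\ 0\le j\le d\}.$$

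We call $T$ *visible* if it is nonempty and $|T^+|\le k$. A law of signs indexed by $G\subset\mathbb Z$ is *balanced* if $E\chi_T(S)=0$ for every visible $T\subset G$.

Nonempty subsets of visible sets are visible. Hence, if $\mathbb Z$ is divided into groups, and the signs of different groups are drawn independently from balanced laws, the whole sequence is balanced.

## III. The Class of Composite Systems

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where

$$Y_t=\mu(X_t)+\xi_t+\varepsilon_t,\qquad 
\xi_t=\sum_{\Lambda}s_\Lambda\,\lambda_\Lambda(X_{t-j}:j\in\Lambda).\tag{3.1}$$

The sum runs over all nonempty sets $\Lambda$ of at most $d$ positive integers. For $d=1$ the system noise is $\xi_t=\sum_{j\ge1}s_j\lambda_j(X_{t-j})$, as in [14]. Fix $\alpha,\eta\in(0,1]$ and $L,B>0$.

*Assumption 1:* The input $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary and $k$-wise independent. It takes values in $[0,1)$, and its marginal density satisfies $f\ge\eta$ there.

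*Assumption 2:* We have $\sum_\Lambda|s_\Lambda|\le B$. Each $\lambda_\Lambda$ is measurable, and $E\lambda_\Lambda=0$ and $E|\lambda_\Lambda|^k\le1$ when its arguments are independent with density $f$.

*Assumption 3:* We have $|\mu|\le B$ and

$$|\mu(y)-\mu(x)|\le L|y-x|^\alpha,\qquad x,y\in[0,1).\tag{3.2}$$

*Assumption 4:* The noise $\{\varepsilon_t\}$ is iid and independent of the input, with $E\varepsilon_t=0$ and $E|\varepsilon_t|^k\le B^k$.

The law of the measurement noise is fixed and may be known. The case $\varepsilon_t=0$ is allowed. Let $\mathcal M$ denote the set of all pairs, consisting of a system and an input law, that satisfy these assumptions. The moment conditions are stronger than those of [14] because we shall bound tail probabilities. As in [14], the nuisance nonlinearities need not be smooth.

Since $k\ge d+1$, the series in (3.1) converges in mean, and

$$E\{Y_t\mid X_t=x\}=\mu(x)\tag{3.3}$$

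throughout $\mathcal M$. So the law of the data always determines $\mu$. The question is how well one trajectory does.

The letters $c,C$ denote positive constants that depend only on $d,k,\alpha,\eta,L,B$.

## IV. Examples of Systems and Inputs

*Example 1 (Block-Oriented Systems):* The cascade system

$$Y_t=\theta(X_t)+\sum_{j\ge1}h_j\theta(X_{t-j})+\varepsilon_t$$

has the form (3.1) with $d=1$, once the means of the delayed terms are moved into $\mu$. So has the system with two nonlinearities

$$Y_t=\mu(X_t)+\theta_0(X_{t-1})+\varepsilon_t,\qquad E\theta_0(X_t)=0,\tag{4.1}$$

which is Example 5 of [14] without its linear block. A Volterra filter of degree $d$ acting on the past inputs leads to general $d$.

*Example 2 (Polynomial Generator):* Let $U_0,\dots,U_{k-1}$ be independent and uniform on $[0,1)$, and put

$$X_t=\Big\langle\sum_{j=0}^{k-1}\binom tj U_j\Big\rangle .$$

This is a continuous version of the construction in [9]. For distinct $t_1,\dots,t_k$ the integer matrix with entries $\binom{t_i}{j}$ is nonsingular, so it preserves the uniform law on the torus. A time shift acts on $(U_j)$ by a unimodular matrix. Hence Assumption 1 holds. For $d=1$, our results show that four random numbers generate an input that gives the rate of [14].

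*Example 3 (An Input That Hides the Dynamics):* Let $d=1$, and let $\rho_1(x),\rho_2(x)\in\{-1,1\}$ encode the first two binary digits of $x$. Take a stationary balanced sign sequence $S$ and, independently, iid fair signs $R_t$. Define $X_t$ by

$$\rho_1(X_t)=S_tR_{t-1},\qquad \rho_2(X_t)=R_t,\tag{4.2}$$

with all other digits independent and fair.

Let $T,T'$ be subsets, not both empty, of a set of $k$ indices. Then

$$E\prod_{t\in T}\rho_1(X_t)\prod_{t\in T'}\rho_2(X_t)=E\chi_T(S)\;E\{\chi_{T-1}(R)\chi_{T'}(R)\}.$$

The second factor is zero unless $T'=T-1$. In that case $T$ is visible, and the first factor is zero. So the input is stationary, uniformly distributed and $k$-wise independent.

Now consider the memoryless system and the cascade system

$$Y_t=\rho_2(X_t)+\tfrac12\rho_1(X_t)+\varepsilon_t,\qquad
Y_t=\rho_2(X_t)+\tfrac12\rho_2(X_{t-1})+\varepsilon_t.\tag{4.3}$$

Their characteristics $\mu$ differ by $1/2$ at every point. Yet their outputs agree whenever $S_t=1$.

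For $k=3$ the only visible sets are $\{t\}$ and $\{t,t+1\}$. We may therefore take $S$ of period two, with $S_0,S_1$ independent and fair. With probability $1/4$, the two systems then have the same output at all times.

## V. Identification Algorithms

Let $I_m(x)$ be the dyadic interval of length $2^{-m}$ that contains $x$. The Haar estimate of [14] at resolution level $m$ is

$$\hat\mu_m(x)=\frac{\sum_{t=1}^nY_t\mathbf 1\{X_t\in I_m(x)\}}{\sum_{t=1}^n\mathbf 1\{X_t\in I_m(x)\}},\tag{5.1}$$

with $0/0=0$. The best level depends on the required accuracy. To avoid choosing it, we keep all levels and clip each detail at its prior bound. Let $[y]_a$ be the point of $[-a,a]$ nearest to $y$, and define

$$\bar\mu(x)=[\hat\mu_0(x)]_B+\sum_{m=0}^\infty\big[\hat\mu_{m+1}(x)-\hat\mu_m(x)\big]_{2L2^{-m\alpha}}.\tag{5.2}$$

This estimate is bounded by a constant. It uses only $\alpha$, $L$ and $B$.

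## VI. Upper Bounds

Let $\mu_m(x)=E\{\mu(X_1)\mid X_1\in I_m(x)\}$. We need the following lemma, which is proved in the Appendix.

*Lemma 1:* Let Assumptions 1, 2 and 4 hold, and let $|\mu|\le B$ and $q\ge1$. For all $m$, $x$ and $0<u\le1$,

$$P\{|\hat\mu_m(x)-\mu_m(x)|>u\}\le C\left(\frac{2^m}{nu^2}\right)^q .$$

Our bounds are expressed through

$$N=1+n\delta^{2+1/\alpha}.$$

*Theorem 1:* Let Assumptions 1–4 hold. For all $n\ge1$, $0<\delta\le1$ and $x_0\in[0,1)$,

$$P\{|\bar\mu(x_0)-\mu(x_0)|\ge\delta\}\le CN^{-q},\tag{6.1}$$

$$P\{\|\bar\mu-\mu\|_\infty\ge\delta\}\le C\min\{1,\delta^{-1/\alpha}N^{-q}\}.\tag{6.2}$$

For (6.1), condition (3.2) is needed only with $x=x_0$. Both bounds also hold for the estimate (5.1) at a level that depends only on $\delta$, $\alpha$ and $L$.

*Proof of Theorem 1:* The bounds are trivial if $q=0$ or $N\le2$, so assume otherwise.

Condition (3.2) at $x$ gives $|\mu_m(x)-\mu(x)|\le L2^{-m\alpha}$. Hence $|\mu_{m+1}(x)-\mu_m(x)|\le2L2^{-m\alpha}$, and clipping does not increase the error of any term in (5.2). Put $e_m(x)=|\hat\mu_m(x)-\mu_m(x)|$. For every $l\ge0$,

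$$|\bar\mu(x)-\mu(x)|\le2\sum_{m=0}^le_m(x)+\frac{4L2^{-l\alpha}}{1-2^{-\alpha}}.\tag{6.3}$$

The right side also bounds $|\hat\mu_l(x)-\mu(x)|$.

Let $l$ be the smallest level for which the last term of (6.3) is at most $\delta/2$. Then $2^l\le C\delta^{-1/\alpha}$. Put $u_m=\delta2^{-(l-m)/4}/32$, so that $2\sum_{m\le l}u_m<\delta/2$. An error of at least $\delta$ at $x$ forces $e_m(x)>u_m$ for some $m\le l$. By Lemma 1, this has probability at most

$$C\sum_{m=0}^l\left(\frac{2^l\,2^{-(l-m)/2}}{n\delta^2}\right)^q\le CN^{-q}.$$

This proves (6.1). The function $e_m$ is constant on each of $2^m\le C\delta^{-1/\alpha}$ intervals, and a union bound over them gives (6.2). □

## VII. Lower Bounds

We now show that no algorithm improves on Theorem 1. Three lemmas are needed, and their proofs are in the Appendix. The first is a form of the completion result of [12].

*Lemma 2:* Let $Q$ be a law on $\{-1,1\}^G$, with $G$ finite. Let $\mathcal T$ be a family of nonempty subsets of $G$, each with at most $k$ elements, and put

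$$\Gamma^2=1+\sum_{T\in\mathcal T}(E_Q\chi_T)^2 .$$

There is a law $P\ge3^{-k}\Gamma^{-1}Q$ such that $E_P\chi_T=0$ for all $T\in\mathcal T$.

The second lemma says how often a balanced sequence can behave like a biased iid sequence. It is the source of the exponent $q$. Let $Q_{G,M}$ be the law of independent signs of mean $M$, indexed by $G$.

*Lemma 3:* There is $c_0\in(0,1/2]$, depending only on $d$ and $k$, with the following property. For every finite $G\subset\mathbb Z$ and $0<M\le1$, there is a balanced law

$$P_{G,M}\ge w_G\,Q_{G,M},\qquad w_G=c_0(1+|G|M^2)^{-q}.$$

We choose these laws consistently under translations of $G$. To draw from $P_{G,M}$, toss a coin with success probability $w_G$. On success draw from $Q_{G,M}$, and otherwise draw from the normalized remainder.

The third lemma lets a measurable nuisance nonlinearity carry variables that the observer cannot read. Let $\sigma_0=B/k$. Let $\varphi(w)=(2\sigma_0)^{-1}e^{-|w|/\sigma_0}$ be the Laplace density, and let $F$ be its distribution function. For vectors $\Omega_t=(\Omega_t^1,\dots,\Omega_t^d)\in[0,1)^d$, put

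$$W_t=F^{-1}\big(\langle\Omega^1_{t-1}+\Omega^2_{t-2}+\dots+\Omega^d_{t-d}\rangle\big).\tag{7.1}$$

*Lemma 4:* Let $\{(Z_t,\Omega_t)\}$ be stationary, $k$-wise independent and independent of $\{\varepsilon_t\}$, with each term uniform on $[0,1)^{1+d}$. Suppose that $(Z_t,W_t)_{t=1}^n$ has a density, and let $\mu$ satisfy Assumption 3. Then the law of

$$\big(Z_t,\ \mu(Z_t)+W_t+\varepsilon_t\big)_{t=1}^n\tag{7.2}$$

is a limit in total variation of mixtures of data laws from $\mathcal M$. All these laws have characteristic $\mu$, a uniform input density and the single nuisance term $\Lambda=\{1,\dots,d\}$.

We can now prove the main result.

*Theorem 2:* For every $x_0\in(0,1)$ there is $\delta_0>0$, independent of $n$, such that for all $n\ge1$, all $0<\delta\le\delta_0$ and every estimate $\tilde\mu$,

$$\sup_{\mathcal M}P\{|\tilde\mu(x_0)-\mu(x_0)|\ge\delta\}\ge cN^{-q},\tag{7.3}$$

$$\sup_{\mathcal M}P\{\|\tilde\mu-\mu\|_\infty\ge\delta\}\ge c\min\{1,\delta^{-1/\alpha}N^{-q}\}.\tag{7.4}$$

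For $d=1$ the suprema may be restricted to systems (4.1) with a uniform input density.

*Proof of Theorem 2:* We construct a family of characteristics and, for each of them, a $k$-wise independent process. On a suitable event, the data (7.2) will carry no information about the sign of one bump of the characteristic.

*Step 1: The characteristics.* Let $D\subset[0,1)$ be an interval of length $1/2$ with $x_0$ in its interior. Put $h=(2\delta/L)^{1/\alpha}$, and take disjoint intervals $D_1,\dots,D_K\subset D$ of length $4h$. Let $g_i$ vanish outside $D_i$ and be linear on each quarter of $D_i$, with values $0,\delta,0,-\delta,0$ at the five division points. Let $z_i$ be the point where $g_i=\delta$.

For (7.3) take $K=1$ and $z_1=x_0$. For (7.4) take $K=\lfloor1/(8h)\rfloor\ge c\delta^{-1/\alpha}$. We choose $\delta_0\le\sigma_0/2$ small enough for both choices to be possible.

For $\tau\in\{-1,1\}^K$ let $\mu_\tau=\sum_i\tau_ig_i$. Then $|\mu_\tau|\le\delta\le B$ and

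$$|\mu_\tau(x)-\mu_\tau(y)|\le\delta\min\{2,|x-y|/h\}\le L|x-y|^\alpha,$$

so Assumption 3 holds. Define

$$v_\tau(u,w)=\frac{\varphi(w+\mu_\tau(u))}{\varphi(w)}-1,\qquad M=\frac{2\delta}{\sigma_0}\le1 .$$

Then

$$|v_\tau|\le e^{\delta/\sigma_0}-1\le M,\qquad\int v_\tau(u,w)\varphi(w)\,dw=0.\tag{7.5}$$

*Step 2: The process.* Take three independent iid sequences: $U_t$ uniform on $D$, $U_t'$ uniform on $[0,1)\setminus D$, and $\Omega_t$ uniform on $[0,1)^d$. Different $W_t$ in (7.1) use different coordinates, so the $W_t$ are iid with density $\varphi$.

Give the time $t$ the label $i$ if $U_t\in D_i$, and the label $0$ if $U_t$ lies in no $D_i$. Cut $\mathbb Z$ into blocks of length $2n$, with an independent uniform offset. A *group* is the set of times in one block that have one label.

Given the labels and the offset, draw the signs $S_t$ of each group $G$ from $P_{G,M}$, independently of the other groups and of the remaining variables. Use the coin described after Lemma 3, and toss it for empty groups as well. Given all these variables, draw independent signs $R_t$ with means $v_\tau(U_t,W_t)/M$. Finally put

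$$A_t=S_tR_t,\qquad Z_t=\begin{cases}U_t,&A_t=1,\\U_t',&A_t=-1.\end{cases}$$

The process $\{(Z_t,\Omega_t)\}$ is stationary because the offset is uniform. The vector $(Z_t,W_t)_{t=1}^n$ always equals one of $2^n$ random vectors that have densities, so it has a density.

*Step 3: The order of independence.* Fix a set $\mathcal I$ of $k$ times. Let $\mathcal F$ be generated by the offset, all the $U_t$ and $U_t'$, and the $\Omega_t$ with $t\in\mathcal I$. Given $\mathcal F$, the sequences $S$ and $\Omega$ are independent, and $S$ is balanced. For nonempty $T\subset\mathcal I$,

$$E\{\chi_T(A)\mid\mathcal F\}=E\{\chi_T(S)\mid\mathcal F\}\;E\Big\{\prod_{t\in T}\frac{v_\tau(U_t,W_t)}M\ \Big|\ \mathcal F\Big\}.$$

If $T^+\subset\mathcal I$, then $T$ is visible and the first factor is zero.

Otherwise $t-j\notin\mathcal I$ for some $t\in T$ and $1\le j\le d$. The coordinate $\Omega_{t-j}^j$ is independent of $\mathcal F$ and of all other coordinates, and it enters only $W_t$. Integrating over it gives $W_t$ the density $\varphi$. By (7.5), the second factor is then zero.

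Hence the $A_t$, $t\in\mathcal I$, are independent fair signs, independent of $\mathcal F$. It follows that the $(Z_t,\Omega_t)$, $t\in\mathcal I$, are independent and uniform. Lemma 4 therefore applies for each $\tau$.

*Step 4: One bump is masked.* Let $\tau$ be uniform on $\{-1,1\}^K$, independent of the offset, the labels and the coins. Let $\mathcal E$ be the event that $\{1,\dots,n\}$ lies in one block and that, in this block, the coin of some label $i\ge1$ succeeds.

Condition on the offset, the labels and the coins, and suppose that $\mathcal E$ occurs. Take the smallest such $i$, and condition also on the $\tau_j$ with $j\ne i$.

Consider the observations (7.2). Those with labels other than $i$ are independent of those with label $i$. Their joint law does not involve $\tau_i$, since at these times neither $U_t$ nor $U_t'$ lies in $D_i$.

The observations with label $i$ are iid. For them $S_t$ has mean $M$, and therefore

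$$P\{A_t=\pm1\mid U_t,W_t\}=\tfrac12\big(1\pm v_\tau(U_t,W_t)\big).$$

On $\{A_t=1\}$ the pair $(U_t,W_t)$ thus has the subdensity $\varphi(w+\tau_ig_i(u))/(8h)$, $u\in D_i$. On $\{A_t=-1\}$ it has the subdensity $\{2\varphi(w)-\varphi(w+\tau_ig_i(u))\}/(8h)$. In the latter case $Z_t=U_t'$ and $\mu_\tau(Z_t)=0$, and we integrate $u$ out. When $u$ is uniform on $D_i$, the value $\tau_ig_i(u)$ is uniform on $[-\delta,\delta]$ for either sign of $\tau_i$. So $(Z_t,\mu_\tau(Z_t)+W_t)$ has the density

$$(z,y)\longmapsto\begin{cases}\dfrac{\varphi(y)}{8h},&z\in D_i,\\[2mm]
2\varphi(y)-\dfrac1{2\delta}\displaystyle\int_{-\delta}^{\delta}\varphi(y+s)\,ds,&z\in[0,1)\setminus D,\\[2mm]0,&\text{otherwise}.\end{cases}$$

This density does not depend on $\tau_i$. The data (7.2) are therefore conditionally independent of $\tau_i$. Since $\mu_\tau(z_i)=\tau_i\delta$, every estimate computed from them satisfies

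$$P\Big\{\max_{1\le i\le K}|\tilde\mu(z_i)-\mu_\tau(z_i)|\ge\delta\Big\}\ge\tfrac12P(\mathcal E).\tag{7.6}$$

*Step 5: The probability of masking.* With probability at least $1/2$, the set $\{1,\dots,n\}$ lies in one block. Let $G_1,\dots,G_K$ be the groups of that block with nonzero labels. The mean of $\sum_i|G_i|$ is $16nhK$, so this sum is at most $32nhK$ with conditional probability at least $1/2$. In that case Jensen's inequality gives

$$\sum_{i=1}^Kw_{G_i}\ge c_0K(1+32nhM^2)^{-q}\ge cKN^{-q}.$$

The coins are conditionally independent, and hence

$$P(\mathcal E)\ge\tfrac14\big(1-e^{-cKN^{-q}}\big)\ge c\min\{1,KN^{-q}\}.$$

The left side of (7.6) is an average over $\tau$, so the bound holds for some fixed $\tau$. By Lemma 4, it then holds for the supremum over $\mathcal M$. The two choices of $K$ give (7.3) and (7.4). □

Theorem 2 uses a rough nuisance nonlinearity and an input law that the observer does not know. For an error of fixed size, neither is needed if step characteristics are allowed.

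*Theorem 3:* Let $d=1$, and consider only the two systems (4.3). For every $n$ there is a stationary $k$-wise independent input with uniform density that has the following property. For every $x_0$ and every estimate, even one that uses the input law, one of the two systems satisfies

$$P\{|\tilde\mu(x_0)-\mu(x_0)|\ge1/4\}\ge c\,n^{-\lfloor k/4\rfloor}.\tag{7.7}$$

For $k=3$, one input serves for all $n$, and the right side may be replaced by $1/8$.

*Proof of Theorem 3:* Use the input (4.2) and the same measurement noise for both systems. On the event $S_1=\dots=S_n=1$ their data coincide, so the estimate errs by at least $1/4$ for one of them. The two error probabilities therefore add up to at least the probability of this event.

Cut $\mathbb Z$ into blocks of length $2n$ with a uniform offset, and draw $S$ independently on each block $G$ from $P_{G,1}$. Then $S$ is stationary and balanced, and the event has probability at least $\frac12c_0(1+2n)^{-q}$. For $k=3$, the sequence of period two in Example 3 gives probability at least $1/4$. □

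*Remark 7.1:* The order in (7.7) is exact at every $x_0$ that is not a multiple of $1/4$. At such a point both characteristics satisfy (3.2) with $x=x_0$ and a suitable $L$, so (6.1) applies.

*Remark 7.2:* The input just used for $k=3$ is not ergodic, but ergodicity would not guarantee any rate. Cut time by a stationary renewal process whose lengths have finite mean and full support. Use an independent sign sequence of period two on each piece. Then $S$ is balanced and is a function of a stationary, irreducible, aperiodic Markov chain, so the input (4.2) is ergodic. The piece containing time $1$ has the size-biased length, which can be given any law of full support. Given that this length is at least $2n$, the piece covers $\{1,\dots,n\}$ with probability at least $1/2$. The lower bound on the error probability can thus be made to tend to zero arbitrarily slowly.

## VIII. Optimal Convergence Rates

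Theorems 1 and 2 determine the minimax risks. We write $a_n\asymp b_n$ if the ratio stays between two positive constants as $n\to\infty$.

*Theorem 4:* Fix $x_0\in(0,1)$. If $k\ge2d+2$, then for every $r>0$ with $r\alpha/(2\alpha+1)\ne q$,

$$\inf_{\tilde\mu}\sup_{\mathcal M}E|\tilde\mu(x_0)-\mu(x_0)|^r\asymp n^{-\min\{r\alpha/(2\alpha+1),\ q\}},\tag{8.1}$$

and

$$\inf_{\tilde\mu}\sup_{\mathcal M}E\|\tilde\mu-\mu\|_\infty\asymp n^{-\alpha/(2\alpha+1+1/q)}.\tag{8.2}$$

The estimate $\bar\mu$ attains both rates. If $k\le2d+1$, both risks stay bounded away from zero.

*Proof of Theorem 4:* If $q=0$, apply Theorem 2 with $\delta=\delta_0$.

Let $q\ge1$. The error of $\bar\mu$ is bounded by a constant. By (6.1), its $r$th moment at $x_0$ is at most a constant multiple of

$$n^{-q}+\int_0^1\delta^{r-1}(1+n\delta^{2+1/\alpha})^{-q}\,d\delta .$$

Splitting the integral at $n^{-\alpha/(2\alpha+1)}$ gives the upper bound in (8.1). The lower bound follows from (7.3), applied with $\delta=n^{-\alpha/(2\alpha+1)}$ and with $\delta=\delta_0$.

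Let $\delta_n$ be the right side of (8.2), and put $a=(2\alpha q+q+1)/\alpha>2$. Then

$$\delta^{-1/\alpha}(n\delta^{2+1/\alpha})^{-q}=(\delta_n/\delta)^a .$$

Integrating (6.2) gives the upper bound in (8.2). Since $n\delta_n^{2+1/\alpha}\ge1$, the right side of (7.4) at $\delta=\delta_n$ is bounded below by a positive constant. This gives the lower bound. □

*Remark 8.1:* For $r=2$ the rate in (8.1) is $n^{-2\alpha/(2\alpha+1)}$ whenever $q\ge1$. For $d=1$, the exact order of independence needed for the rate of [14] is therefore four. No smoothness of $f$ is used, as is usual for partitioning estimates [6].

*Remark 8.2:* The loss in (8.2) is caused by the dynamics. Suppose that $\xi_t=0$, the measurement noise is Gaussian and the input is only pairwise independent. By Chebyshev's inequality, every interval of level $m$ receives at least half its expected number of inputs, except with probability $O(4^m/n)$. Given such inputs, the mean uniform error of (5.1) is $O(2^{-m\alpha}+(m2^m/n)^{1/2})$. For $\alpha\ge1/2$ this yields, in probability, the iid rate $(\log n/n)^{\alpha/(2\alpha+1)}$ of [18]. After one delayed nuisance term is added, as in (4.1), no finite $k$ guarantees that rate.

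## IX. Concluding Remarks

For the systems of [14], under Assumptions 1–4, the regression identity holds with pairwise independent inputs, whereas identification from one trajectory requires four-wise independence. Each further four orders of independence add one power of $1+n\delta^{2+1/\alpha}$ to the decay of the error probability. The orders in between change only the constants. The Haar estimate is optimal at every order.

Two questions remain open. First, we have not determined the minimax error probability as $\delta\to0$ when the joint law of the input is known, or when the nuisance nonlinearities are Hölder continuous. Theorem 3 covers a known input law only for errors of fixed size and step characteristics. Second, in the boundary case $r\alpha/(2\alpha+1)=q$ of (8.1), our upper and lower bounds differ by a factor $\log n$.

## Appendix

*Proof of Lemma 1:* Write $I=I_m(x)$ and $p=P\{X_1\in I\}\ge\eta2^{-m}$. We may assume $np\ge1$, since otherwise the bound is trivial. Define

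$$\Sigma_0=\sum_{t=1}^n(\mathbf 1_I(X_t)-p),\qquad
\Sigma_*=\sum_{t=1}^n(\mu(X_t)-\mu_m(x)+\varepsilon_t)\mathbf 1_I(X_t),$$

$$\Sigma_\Lambda=\sum_{t=1}^n\lambda_\Lambda(X_{t-j}:j\in\Lambda)\,\mathbf 1_I(X_t).$$

Each summand involves at most $d+1$ inputs. A product of $2q$ summands therefore involves at most $2q(d+1)\le k$ inputs. So the $2q$th moment of each sum is the same as for an iid input.

For an iid input the summands are centered, and their absolute moments of orders $2,\dots,2q$ are at most $Cp$. Each summand shares an input with at most $d(d+1)$ others. The summands can thus be divided into $d(d+1)+1$ classes, each consisting of independent variables. In the $2q$th moment of the sum over one class, only products in which every index occurs at least twice contribute. That moment is at most $C\sum_{j=1}^q(np)^j\le C(np)^q$.

By Minkowski's inequality and Assumption 2, both $\Sigma_0$ and $\Sigma=\Sigma_*+\sum_\Lambda s_\Lambda\Sigma_\Lambda$ have $L_{2q}$ norms at most $C\sqrt{np}$. When $I$ contains an input,

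$$\hat\mu_m(x)-\mu_m(x)=\frac{\Sigma}{np+\Sigma_0}.$$

By Markov's inequality, the probability in question is at most

$$P\{|\Sigma_0|>np/2\}+P\{|\Sigma|>unp/2\}\le C(npu^2)^{-q}.\qquad\square$$

*Proof of Lemma 2:* We follow the duality argument of [12]. Let $P_0$ be the uniform law on $\{-1,1\}^G$, and take all norms with respect to $P_0$. Let $\mathcal V$ be the span of the constant $1$ and the functions $\chi_T$, $T\in\mathcal T$.

Bonami's inequality [11, Ch. 9] states that $\|g\|_4\le3^{k/2}\|g\|_2$ for every multilinear polynomial $g$ of degree at most $k$. Together with Hölder's inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, it gives $\|g\|_2\le3^k\|g\|_1$. The functions $\chi_T$ are orthonormal, so

$$|E_Qg|\le\Gamma\|g\|_2\le3^k\Gamma\|g\|_1,\qquad g\in\mathcal V .$$

By the Hahn–Banach theorem there is a function $\psi$ with $|\psi|\le3^k\Gamma$ and $E_{P_0}\{\psi g\}=E_Qg$ for all $g\in\mathcal V$. Put $w=3^{-k}\Gamma^{-1}$ and

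$$P=wQ+(1-w\psi)P_0 .$$

Then $P\ge wQ$, and $P$ integrates every $g\in\mathcal V$ as $P_0$ does. In particular $P$ has total mass one, and $E_P\chi_T=0$ for $T\in\mathcal T$. □

*Proof of Lemma 3:* Split a visible set $T$ into *clusters*, cutting wherever two consecutive elements differ by more than $2d$. If the clusters are $T_1,\dots,T_r$, the sets $T_i^+$ are disjoint, and each has at least $d+1$ elements. By (2.1), $k\le(2q+1)(d+1)+d$. Hence $r\le2q+1$. If $r=2q+1$, then $|T_i^+|\le2d+1$ for all $i$, so every cluster has diameter at most $d$.

The sets with $2q+1$ clusters are too numerous for a direct use of Lemma 2. We first make their means vanish.

Take iid fair signs $R_t$ and, independently, iid uniform variables $V_t$. Call $t$ *marked* if $V_t=\max_{|s-t|\le d}V_s$. This has probability $1/(2d+1)$, and marked times are almost surely more than $d$ apart. Put

$$H_t=\begin{cases}-1,&\text{if $t$ is marked and }R_{t+1}=\dots=R_{t+d}=1,\\R_t,&\text{otherwise}.\end{cases}$$

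Let $T'$ be nonempty with diameter at most $d$, and condition on the marks. If $T'$ has no marked element, then $\chi_{T'}(H)=\chi_{T'}(R)$ has mean zero. Otherwise $T'$ has exactly one marked element $t$, and averaging $\chi_{T'}(H)$ over $R_t$ gives

$$-\mathbf 1\{R_{t+1}=\dots=R_{t+d}=1\}\prod_{s\in T'\setminus\{t\}}R_s .$$

The mean of this variable is $-2^{-d}$ if $t=\min T'$, and zero otherwise. Therefore

$$E\chi_{T'}(H)=-\kappa,\qquad\kappa=\frac{2^{-d}}{2d+1},$$

whatever the shape of $T'$.

The variable $H_t$ depends only on the pairs $(R_s,V_s)$ with $|s-t|\le d$. Different clusters are thus independent, and $E\chi_T(H)=-\kappa^{2q+1}$ for every visible $T$ with $2q+1$ clusters.

Let $H'$ be the constant sequence $1$ with probability $\pi=\kappa^{2q+1}/(1+\kappa^{2q+1})$, and let $H'=H$ otherwise, the choice being independent of $H$. For these sets $T$,

$$E\chi_T(H')=\pi-(1-\pi)\kappa^{2q+1}=0 .$$

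Multiply $(H_t')_{t\in G}$ coordinatewise by an independent vector with law $Q_{G,M}$, and call the resulting law $Q$. Then

$$Q\ge\pi Q_{G,M},\qquad E_Q\chi_T=M^{|T|}E\chi_T(H').$$

For a visible $T$ with $r$ clusters, this mean is zero if $r=2q+1$. It is at most $M^r$ in absolute value if $r\le2q$.

A visible set is determined by the left endpoints and the shapes of its clusters. The number of shapes is bounded in terms of $d$ and $k$. Hence $G$ has at most $C|G|^r$ visible subsets with $r$ clusters. For the family $\mathcal T$ of all visible subsets of $G$ we obtain

$$\Gamma^2\le1+C\sum_{r=1}^{2q}(|G|M^2)^r\le C(1+|G|M^2)^{2q}.$$

Lemma 2 now gives a balanced law that dominates $3^{-k}\Gamma^{-1}\pi\,Q_{G,M}$, as required. □

*Proof of Lemma 4:* Let $\iota:[0,1)^d\to[0,1)$ interleave binary digits. Up to null sets, it is a measure-preserving bijection. Let $J$ be a power of two. For $\gamma=(\gamma_0,\dots,\gamma_{J-1})\in[0,1)^J$ define

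$$X_t=\frac{\lfloor JZ_t\rfloor+\big\langle\iota(\Omega_t)+\gamma_{\lfloor JZ_t\rfloor}\big\rangle}{J}.$$

For fixed $\gamma$, the variable $X_t$ is uniform on $[0,1)$ and is a fixed function of $(Z_t,\Omega_t)$. So Assumption 1 holds. Moreover,

$$\Omega_t=\iota^{-1}\big(\langle JX_t-\gamma_{\lfloor JX_t\rfloor}\rangle\big)$$

almost surely. By (7.1), $W_t=B\lambda_\gamma(X_{t-1},\dots,X_{t-d})$ for a measurable function $\lambda_\gamma$. For independent uniform arguments, $B\lambda_\gamma$ has the density $\varphi$. It therefore has mean zero and $k$th absolute moment $k!\,\sigma_0^k\le B^k$. So Assumption 2 holds, and this input together with the system $Y_t=\mu(X_t)+W_t+\varepsilon_t$ belongs to $\mathcal M$.

Now let $\gamma$ be uniform on $[0,1)^J$, independent of everything else. By pairwise independence, the integers $\lfloor JZ_1\rfloor,\dots,\lfloor JZ_n\rfloor$ are distinct except with probability at most $n^2/J$. When they are distinct, the variables $\langle JX_1\rangle,\dots,\langle JX_n\rangle$ are iid uniform, conditionally on the whole process $(Z,\Omega)$.

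Let $p(z,w)$ be the density of $(Z_t,W_t)_{t=1}^n$. Let $p_J$ be obtained by averaging $p$ in $z$ over the dyadic cubes of side $1/J$. We have shown that the law of $(X_t,W_t)_{t=1}^n$, averaged over $\gamma$, is within $n^2/J$ in total variation of the law with density $p_J$. Dyadic averages of an integrable function converge in $L_1$, so $p_J\to p$ as $J\to\infty$.

Finally, apply the map $(x,w)\mapsto(x,\mu(x)+w)$ to each pair, and add the independent measurement noise. Neither operation increases total variation distance. □
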